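# On the Long–Run Distribution of a Multi–Objective (1+1)–EA Along the Pareto Set

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The multi–objective (1+1)–EA that selects by a randomly drawn objective has been observed to cycle between the single criterion optima under a fixed step size. This paper determines where the cycling individual spends its time. The objectives are assumed to be smooth and strongly convex with bounded Hessians, the mutations are spherically symmetric with finite moments, and each step size is chosen before the objective is drawn. For two objectives in any dimension $n\ge2$, the long–run distribution tends to an explicit law on the Pareto set as the fixed step size tends to zero. For two sphere functions in the plane it is the semicircle law. The asymptotic period of the cycle is determined as well. Under adaptive step sizes, almost every run whose step size and distance to the Pareto set both vanish either converges to one point or accumulates at the entire Pareto set. In the second case its distribution, weighted by squared step sizes, tends to the same law. For three objectives in four variables, an example shows that the EA may instead stay away from the Pareto set with probability one.**

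*Keywords*—**multi–criteria optimization, evolutionary algorithms, step size rules, occupation measure, semicircle law**

## I. Introduction

A decision maker facing conflicting goals wants to see the whole range of Pareto–optimal compromises. Evolutionary algorithms (EAs) usually provide this range through a population or an archive, and convergence theorems such as those in [1], [2] rest on dominance–based selection or archiving. Methods with a single iterate, like the alternating gradient method in [3], typically deliver one compromise per run.

Rudolph [4] studied a one–individual version of Kursawe's strategy [5], whose selection principle also underlies the predator–prey model [6]. Let $f_0,\dots,f_{m-1}:\mathbb R^n\to\mathbb R$ with $n\ge2$ be the objectives, and let $X_0$ be a given point. In generation $k$, a uniformly distributed index $J_k$ and a mutation $M_k$ are drawn independently of each other and of the past $\mathcal F_k$. Then

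$$X_{k+1}=\begin{cases}X_k+s_kM_k&\text{if } f_{J_k}(X_k+s_kM_k)<f_{J_k}(X_k),\\ X_k&\text{otherwise.}\end{cases}$$

Let $d(x)$ be the distance from $x$ to the Pareto set $\mathcal X^*$, and put $D_k=d(X_k)$. For the test problem

$$f_0(x)=\|x\|^2,\qquad f_1(x)=\|x-z\|^2\tag{1}$$

in the plane, it was shown in [4] that $D_k\to0$ if $s_k=D_k$ and the mutations are uniform on the circle. Fixed step sizes were discarded there, because the individual kept cycling between $0$ and $z$ without converging.

The present paper asks what this cycling does. Which compromises does the individual visit, how often, and to what extent can the step size rule influence this?

The following assumptions hold throughout.

* The objectives are *regular*: they are $C^\infty$, their Hessians satisfy $\lambda_-I\preceq\nabla^2f_j\preceq\lambda_+I$ with $\lambda_->0$, and their minimizers $z_j$ are distinct.
* The mutations are distributed as $M=RU$, where $U$ is uniform on the unit sphere and $R>0$ is independent of $U$ with all moments finite. Both distributions used in [4] are of this kind.
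* A *step size rule* is any sequence of $\mathcal F_k$–measurable $s_k>0$. It may use the entire history and complete knowledge of the problem, but not the current index $J_k$.

For two objectives the answer is the probability law $\Pi$ on $\mathcal X^*$ given by eqn. (7). It describes the EA with a small fixed step size. It also describes almost every run with $s_k\to0$, $D_k\to0$ and $\sum s_k^2=\infty$, if generation $k$ is weighted by $s_k^2$. If instead $\sum s_k^2<\infty$, the run converges to a point (Theorem 3). The hypothesis $D_k\to0$ holds for a large class of rules (Theorem 2). For example, with $s_k=(k+1)^{-1/3}$ a single individual approaches the Pareto set, accumulates at all of its points, and has limiting empirical distribution $\Pi$. Theorem 4 gives the period of the cycle. Theorem 5 shows that, with three objectives, the same schedule need not even approach the Pareto set.

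The closest results known to the author concern other processes. Katzenberger [7] derived the slow diffusion of a noisy system along a manifold of equilibria, and Li, Wang and Arora [8] applied his theory to stochastic gradient descent. These are limits in distribution over finite rescaled time, for a drift that is smooth near the manifold. For Gibbs measures, the limit law on a manifold of minima was found by Hwang [9]. Here the statements are almost sure, concern infinite time, and admit adaptive step sizes. Moreover, the drift is in general not a gradient, and it is discontinuous at both ends of the Pareto set.

Several ideas are borrowed. Looking for a coordinate that the fast drift leaves unchanged goes back to [7], and the martingale treatment of weighted empirical measures follows Lamberton and Pagès [10]. The sum of two normalized gradients is a familiar tool in bi–objective search [11]. Sums of more of them drive iterative local voting, whose convergence for general preferences is described as open in [12].

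Section II computes the effect of one generation and identifies the candidate law. Section III proves the limit theorems.

## II. Preliminary Study

Let $\nu_j=\nabla f_j/\|\nabla f_j\|$. For any unit vector $e$, put $\kappa=\mathsf E[(e\cdot M)^+]$ and $\sigma^2=\mathsf E[(e\cdot M)^2]$. The expected change of a function $\phi$ in one generation, from parent $x$ with step size $s$, is denoted by $L_s\phi(x)$, and $\Delta$ is the Laplacian. The positive constants $c,C$ may vary from line to line, but they never depend on $x$, $s$, $k$ or $X_0$.

### A. A Single Generation

Fix $j$ and let $\|x-z_j\|\ge\delta$. Write $\nu=\nu_j(x)$ and $A=\{f_j(x+sM)<f_j(x)\}$. Condition on $R$, put $r=sR$, and decompose
$$U=\xi\nu+\sqrt{1-\xi^2}\,\Theta .$$
Here $\Theta$ is uniform on the unit sphere of $\nu^\perp$ and independent of $\xi$, and $\xi$ has a bounded density near zero. The Hessian is bounded and $\|\nabla f_j(x)\|\ge\lambda_-\delta$, so $A$ agrees with $\{\xi<0\}$ unless $|\xi|\le Cr$. Hence

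$$\mathsf E[M1_A]=-\kappa\nu+O(s),\qquad \mathsf E[MM^T1_A]=\tfrac12\sigma^2I+O(s).\tag{2}$$

If $x$ also stays in a compact set, the first error term is in fact $O(s^2)$. To see this, put $b(U)=U^T\nabla^2f_j(x)U/(2\|\nabla f_j(x)\|)$. For small $r$, the event $A$ reads $\xi+rb(U)+O(r^2)<0$, and $b(U)=b(\Theta)+O(r)$ whenever $|\xi|\le Cr$. Thus $A$ differs from $A^*=\{\xi<-rb(\Theta)\}$ with probability $O(r^2)$. Since $A^*$ is invariant under $\Theta\mapsto-\Theta$,
$$\mathsf E[U1_{A^*}]=\mathsf E[\xi1_{A^*}]\,\nu=-\mathsf E[\xi^+]\,\nu+O(r^2).$$
For $r$ bounded away from zero, an error bound $O(r^2)$ is trivial. Multiplying by $R$ and integrating proves the claim.

Call $\phi$ a *test function* if it is $C^3$ and constant outside a compact set. For a test function,
$$\phi(x+sM)-\phi(x)=s\nabla\phi\cdot M+\tfrac12s^2M^T\nabla^2\phi\,M+O(s^3R^3).$$
Inserting the moments above into this expansion, or into its first order version, gives parts (a) and (b) of the next lemma.

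For part (c), let $\Xi=\phi(x+sM)-\phi(x)$ with $\phi$ a nondecreasing function of $f_j$. Selection by $f_j$ changes $\phi$ by exactly $\min(\Xi,0)$, and selection by the other objective changes it by at most $\max(\Xi,0)$. Therefore $L_s\phi\le\frac12\mathsf E[\Xi]$.

*Lemma 1:* (a) Let $Z$ be Lipschitz, and $C^2$ on the ball of radius $\delta$ around $x$. If this ball contains no $z_j$, then
$$L_sZ(x)=-\frac{\kappa s}{m}\sum_j\nu_j\cdot\nabla Z+O(s^2).$$
The error depends on $Z$ only through its Lipschitz constant and a bound for its Hessian on the ball.

(b) If the test function $\phi$ is constant near each $z_j$, then uniformly in $x\in\mathbb R^n$
$$L_s\phi=-\frac{\kappa s}{m}\sum_j\nu_j\cdot\nabla\phi+\frac{\sigma^2s^2}{4}\Delta\phi+O(s^3).$$

(c) If $m=2$ and the test function $\phi$ is a nondecreasing function of $f_0$ or of $f_1$, then $L_s\phi\le\frac14\sigma^2s^2\Delta\phi+Cs^3$ everywhere, including at $z_0$ and $z_1$. □

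### B. Two Coordinates Along the Pareto Set

Let $m=2$ from here until Section III-D, and put $f_t=(1-t)f_0+tf_1$. By strict convexity, the Pareto set is the curve of minimizers $\gamma(t)=\arg\min f_t$, $0\le t\le1$, which is smooth by the implicit function theorem.

Let $g(t)=(\nabla f_0-\nabla f_1)(\gamma(t))$. On the curve one has $\nabla f_0=tg$ and $\nabla f_1=-(1-t)g$, so $g\neq0$. Differentiating $\nabla f_t(\gamma(t))=0$ gives $\nabla^2f_t\,\gamma'=g$. Consequently
$$q(t)=g\cdot\gamma'=g^T(\nabla^2f_t)^{-1}g\qquad\text{and}\qquad h(t)=\frac{q(t)}{\|g(t)\|^2}$$
are smooth and positive on $[0,1]$. Furthermore, $(f_0\circ\gamma)'=tq$ and $(f_1\circ\gamma)'=-(1-t)q$.

Each objective therefore assigns to a point $x$ its own position on the curve. Let $F_j(x)$ be the value of $t$ with $f_j(\gamma(t))=f_j(x)$. If there is no such value, put $F_0(x)=1$ or $F_1(x)=0$, respectively. Both functions are uniformly continuous. Where their values lie in $(0,1)$ they are smooth, with

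$$\nabla f_0=F_0\,q(F_0)\nabla F_0,\qquad \nabla f_1=-(1-F_1)\,q(F_1)\nabla F_1.\tag{3}$$

In particular, both gradients equal $g/q$ on the curve.

Call $\psi$ *admissible* if $\psi'\in C_c^\infty(0,1)$. Then $\psi(F_0)$ and $\psi(F_1)$ are test functions that are constant near $z_0$ and $z_1$. Put
$$\omega=1+\nu_0\cdot\nu_1\ge0,\qquad G_j=\psi'(F_j)\,\|\nabla F_j\|,$$
with $\omega(z_j)=0$, and with $G_j=0$ wherever $\psi'(F_j)=0$. Eqn. (3) yields

$$(\nu_0+\nu_1)\cdot\nabla\psi(F_0)=\omega G_0,\qquad(\nu_0+\nu_1)\cdot\nabla\psi(F_1)=-\omega G_1.\tag{4}$$

So selection pushes the two coordinates in opposite directions. For their mean $\Psi=\frac12\big(\psi(F_0)+\psi(F_1)\big)$, Lemma 1(b) gives

$$L_s\Psi=-\frac{\kappa s}{4}\,\omega\,(G_0-G_1)+\frac{\sigma^2s^2}{4}\Delta\Psi+O(s^3),\tag{5}$$

and $G_0=G_1$ on $\mathcal X^*$. This cancellation is the basis of the analysis.

Taking the divergence in (3) at the point $\gamma(t)$ gives

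$$\Delta F_0=\frac{\|g\|^2}{q^2}\left(\frac{h\Delta f_0-1}{t}-\frac{q'}q\right),\qquad \Delta F_1=\frac{\|g\|^2}{q^2}\left(\frac{1-h\Delta f_1}{1-t}-\frac{q'}q\right).\tag{6}$$

Now define

$$\boxed{\;\rho(t)=\frac{C_\rho\,h(t)}{\sqrt{t(1-t)}}\,\exp\left(\frac12\int_{1/2}^th(r)\left[\frac{\Delta f_0(\gamma(r))}{r}-\frac{\Delta f_1(\gamma(r))}{1-r}\right]dr\right).\;}\tag{7}$$

The numbers $n_j=h(j)\Delta f_j(z_j)$ exceed $1$, because $h(j)$ is at least the reciprocal of the largest eigenvalue of $\nabla^2f_j(z_j)$. The function $\rho$ is of order $t^{(n_0-1)/2}$ near $0$ and of order $(1-t)^{(n_1-1)/2}$ near $1$. Hence $C_\rho$ can be chosen to make $\rho$ a probability density. **Let $\Pi$ be the law of $\gamma(T)$, where $T$ has density $\rho$.** Its support is all of $\mathcal X^*$.

With $w=\rho\|g\|^2/q^2$, eqn. (6) says that $\frac12(\Delta F_0+\Delta F_1)=w'/\rho$ on the curve. Therefore

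$$\Delta\Psi(\gamma(t))=\frac{(w\psi')'(t)}{\rho(t)}.\tag{8}$$

### C. The Test Problem

For problem (1) in $\mathbb R^n$ one finds $\gamma(t)=tz$, $h=1/2$ and $\Delta f_j=2n$. Thus $w=\rho/\|z\|^2$, and $\rho$ is proportional to $(t(1-t))^{(n-1)/2}$. In the plane this is the semicircle density

$$\rho(t)=\frac8\pi\sqrt{t(1-t)}.\tag{9}$$

More generally, let $f_0=x^THx$ and $f_1=(x-z)^TH(x-z)$ with $H$ positive definite. Then the same symmetric Beta law appears, with $n$ replaced by $\operatorname{tr}(H)\,z^THz/\|Hz\|^2$.

There is a heuristic picture behind (9), which is not used below. For problem (1) the drift descends the function $\|x\|+\|x-z\|$. The individual should therefore fill thin ellipses with foci $0$ and $z$, and the projection of a uniformly filled ellipse onto its axis has a semicircle density.

## III. Analysis

Put $\Gamma_K=\sum_{k<K}s_k^2$ and
$$\langle a_k\rangle=\frac1{\Gamma_K}\sum_{k<K}a_k,\qquad \mu_K(\phi)=\langle s_k^2\,\phi(X_k)\rangle .$$
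For a fixed step size, $\mu_K$ is the ordinary empirical distribution of the first $K$ parents. The following notation allows vanishing and fixed step sizes to be treated together.

*Definition 1:* For a statistic $Q_K$ of the run, $Q_K\rightsquigarrow Q$ means that both of the following hold.

(V) Under every step size rule, $Q_K\to Q$ almost surely on the event $\{s_k\to0,\ D_k\to0,\ \sum s_k^2=\infty\}$.

(F) For every $\varepsilon>0$ there is an $s^*>0$ such that, for every fixed step size $s\le s^*$ and every $X_0$, almost surely $\limsup_K|Q_K-Q|\le\varepsilon$. □

The main convergence tool is due to Robbins and Siegmund [13].

*Theorem 1:* Let $V_k,a_k,b_k$ be finite, nonnegative and $\mathcal F_k$–measurable, with $\mathsf E[V_{k+1}\,|\,\mathcal F_k]\le V_k-a_k+b_k$. Then, almost surely on $\{\sum b_k<\infty\}$, the sequence $V_k$ has a finite limit and $\sum a_k<\infty$. □

It will be applied to runs satisfying the decay condition

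$$\sum_ks_k^p<\infty\quad\text{for some integer }p\ge2.\tag{10}$$

Let $Z$ be Lipschitz and $Y=Z^+$. Taylor's formula for $r\mapsto(r^+)^p$ gives
$$L_sY^p\le pY^{p-1}L_sZ+C(s^2Y^{p-2}+s^p).$$
At any point where $Z\le0$ or $L_sZ\le-cs$, Young's inequality turns this into

$$L_sY^p\le-csY^{p-1}+Cs^p.\tag{11}$$

Apply Theorem 1 to $V_k=Y(X_k)^p$, enlarging $b_k$ in the generations where (11) fails. If there are only finitely many of those and $\sum s_k^p<\infty$, then $Y(X_k)$ converges and $\sum s_kY(X_k)^{p-1}<\infty$. This proves:

*Lemma 2:* Let $Z$ be Lipschitz and $E\subseteq\mathbb R^n$ closed. Suppose that $L_sZ\le-cs$ on $E\cap\{Z>0\}$ for all small $s$. Then $\limsup Z(X_k)\le0$ almost surely on the event that (10) holds, $\sum s_k=\infty$, and $X_k\in E$ for all large $k$. □

### A. Approach to the Pareto Set

Let $W_t=(f_t-\min f_t)^{1/2}$ and $W=\min_{0\le t\le1}W_t$, so that $W^2$ is a gap function of the kind studied in [14]. By regularity, both $W_t(x)/\|x-\gamma(t)\|$ and $\|\nabla W_t(x)\|$ lie between $\sqrt{\lambda_-/2}$ and $\sqrt{\lambda_+/2}$, and $\|\nabla^2W_t\|\le C/W_t$. Hence $W$ is Lipschitz and comparable to $d$.

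Let $x\notin\mathcal X^*$. For every $t\in[0,1]$,
$$(\nu_0+\nu_1)\cdot\nabla f_t=\omega\big((1-t)\|\nabla f_0\|+t\|\nabla f_1\|\big)\ge\omega\|\nabla f_t\|,$$
and therefore $(\nu_0+\nu_1)\cdot\nabla W_t\ge\omega\sqrt{\lambda_-/2}$.

To bound $\omega$ from below, note that $\nu_0+\nu_1=(\|\nabla f_0\|^{-1}+\|\nabla f_1\|^{-1})\nabla f_r$ for some $r\in[0,1]$. Thus
$$\sqrt{2\omega}=\|\nu_0+\nu_1\|\ge\frac{\lambda_-\,d(x)}{\lambda_+\,(d(x)+\operatorname{diam}\mathcal X^*)}.$$

Choose $t$ with $W(x)=W_t(x)$. Then $L_sW(x)\le L_sW_t(x)$. By Lemma 1(a), for each $\delta>0$ one has $L_sW\le-cs$ on $\{W>\delta\}$ for all small $s$. So Lemma 2 applies to $Z=W-\delta$ with $E=\mathbb R^n$.

For a small fixed step size, (11) holds everywhere with $Y=(W-\delta)^+$. Summing its expectation for $p=7$ gives $\sum_{k<K}\mathsf E[Y(X_k)^6]=O(K)$. The martingale differences of $Y(X_k)^4$ have variances $v_k\le C(1+\mathsf E[Y(X_k)^6])$. Hence $\sum v_k/k^2<\infty$, and these differences obey the strong law of large numbers. Summing (11) with $p=4$ along the run now yields
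$$\limsup_K\frac1K\sum_{k<K}Y(X_k)^3\le Cs^3\quad\text{almost surely.}$$
Since $\delta$ is arbitrary and $W$ is comparable to $d$, the following has been shown.

*Theorem 2:* Consider two regular objectives.

(a) Under every step size rule, $D_k\to0$ almost surely on the event that (10) holds and $\sum s_k=\infty$.

(b) For each $\delta>0$ and each sufficiently small fixed step size $s$, almost surely
$$\limsup_K\frac1K\,\#\{k<K:D_k>\delta\}\le C_\delta\,s^3.\qquad□$$

### B. Distribution Along the Pareto Set

The aim is to show $\mu_K(u)\rightsquigarrow\Pi(u)$ for every bounded continuous $u$.

*Negligible terms.* Let $\eta_k$ be $\mathcal F_{k+1}$–measurable with $\mathsf E[\eta_k\,|\,\mathcal F_k]=0$ and $\mathsf E[\eta_k^2\,|\,\mathcal F_k]\le Cs_k^2$. The martingale $\sum\eta_k/(1+\Gamma_{k+1})$ is bounded in $L^2$, because $\sum s_k^2/(1+\Gamma_{k+1})^2\le1$. Kronecker's lemma gives $\langle\eta_k\rangle\rightsquigarrow0$.

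For every test function $\phi$ and all $\mathcal F_k$–measurable $I_k\in\{0,1\}$ it follows that

$$\big\langle I_k\,[\phi(X_{k+1})-\phi(X_k)-L_{s_k}\phi(X_k)]\big\rangle\rightsquigarrow0,\qquad\langle L_{s_k}\phi(X_k)\rangle\rightsquigarrow0.\tag{12}$$

The second relation is the case $I_k=1$, since $\phi$ is bounded. Moreover, for every $\delta>0$,

$$\langle s_k^3\rangle\rightsquigarrow0,\qquad\langle1_{\{D_k>\delta\}}\rangle\rightsquigarrow0,\qquad\langle1_{\{s_k\|M_k\|>\delta\}}\rangle\rightsquigarrow0.\tag{13}$$

The first relation is immediate. The second is immediate in case (V), and Theorem 2(b) bounds its upper limit by $C_\delta s$ in case (F). The third follows by centering the indicators, whose conditional means are at most $C\min(s_k^2,s_k^3)$.

By the second relation, every bounded continuous $v$ satisfies

$$v\le0\ \text{ on }\mathcal X^*\quad\Longrightarrow\quad\mu_K(v)^+\rightsquigarrow0.\tag{14}$$

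*The first order term.* Let $\psi$ be admissible. The first term in (5) carries only one factor $s$, so it needs a separate argument.

Choose a nondecreasing admissible $\tilde\psi$ with $\tilde\psi'>0$ on the support of $\psi'$, and let $\tilde G_0\ge0$ be the function associated with it. The function $G_0-G_1$ is Lipschitz, has compact support, and vanishes on $\mathcal X^*$. The function $\tilde G_0$ is positive where this support meets $\mathcal X^*$. By compactness, for all small $\delta$,

$$\omega\,|G_0-G_1|\le C\delta\,\omega\tilde G_0+C\,1_{\{d>\delta\}},\tag{15}$$

with $C$ independent of $\delta$.

Apply Lemma 1(b), (4) and (12) to the single coordinate $\tilde\psi(F_0)$. This gives
$$\frac\kappa2\big\langle s_k(\omega\tilde G_0)(X_k)\big\rangle-\frac{\sigma^2}4\mu_K\big(\Delta[\tilde\psi(F_0)]\big)\rightsquigarrow0.$$
The second term is bounded by a constant, so the upper limit of $\langle s_k(\omega\tilde G_0)(X_k)\rangle$ is bounded by a constant too. Insert this into (15), use (13), and let $\delta\to0$. Together with (5), the result is

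$$\Big\langle\,\big|L_{s_k}\Psi(X_k)-\tfrac14\sigma^2s_k^2\Delta\Psi(X_k)\big|\,\Big\rangle\rightsquigarrow0.\tag{16}$$

In view of (12), this implies

$$\mu_K(\Delta\Psi)\rightsquigarrow0.\tag{17}$$

*The end points.* Relation (17) does not exclude that mass piles up at $z_0$ or $z_1$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,-1]$, $\chi=0$ on $[1,\infty)$, and $\chi'(0)=-1$. For $\tau>0$, define $\beta$ by $\beta'(r)=\chi((r-f_1(z_0))/\tau)$, and put
$$v_0=n\lambda_+-\Delta[\beta(f_1)].$$
Then $v_0\ge-\beta''(f_1)\|\nabla f_1\|^2\ge0$, and $v_0(z_0)\ge\|\nabla f_1(z_0)\|^2/\tau$. Define $v_1$ by exchanging the indices. Lemma 1(c) and (12) show that

$$(\mu_K(v_j)-n\lambda_+)^+\rightsquigarrow0\qquad\text{for every }\tau>0.\tag{18}$$

*Identification of the limit.* Let $u$ be continuous with $|u|\le1$ and $\Pi(u)=0$, and let $\varepsilon>0$. Take $\tau$ so small that $\varepsilon(v_0+v_1)>3$ at $z_0$ and $z_1$. This inequality persists at $\gamma(t)$ for all $t$ outside some compact interval $\mathcal I\subset(0,1)$.

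Choose $\theta\in C_c^\infty(0,1)$ with
$$|\theta|\le2,\qquad\int_0^1\theta\rho\,dt=0,\qquad|\theta-u\circ\gamma|\le\varepsilon\ \text{ on }\mathcal I.$$
To obtain it, smooth $u\circ\gamma$, cut it off very close to $0$ and $1$, and subtract a small multiple of a bump function.

The equation $w(t)\psi'(t)=\int_0^t\theta\rho\,dr$ defines an admissible $\psi$, and $\Delta\Psi\circ\gamma=\theta$ by (8). Consequently
$$|u-\Delta\Psi|\le\varepsilon(1+v_0+v_1)\quad\text{on }\mathcal X^*.$$
By (14), (17) and (18), $|\mu_K(u)|$ is at most $\varepsilon(1+2n\lambda_+)$ plus terms that $\rightsquigarrow0$. As $\varepsilon$ is arbitrary, $\mu_K(u)\rightsquigarrow0$.

In case (V), a countable convergence determining family of functions $u$ gives almost sure weak convergence of $\mu_K$ to $\Pi$. Since $\Pi$ has full support and $\Gamma_K\to\infty$, every neighborhood of every Pareto point is then visited infinitely often.

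*Square summable step sizes.* Let the test function $\phi\ge0$ be a nondecreasing function of $f_0$ that is strictly increasing along $\gamma$. Lemma 1(c) gives $L_s\phi\le C(s^2+s^3)$. By Theorem 1, $\phi(X_k)$ converges if $\sum s_k^2<\infty$. If also $D_k\to0$, then $X_k$ converges, because $\phi$ is injective on $\mathcal X^*$.

These steps establish the main result.

*Theorem 3:* Consider two regular objectives on $\mathbb R^n$, $n\ge2$, and let $\Pi$ be given by (7).

(a) Under every step size rule, the following alternative holds almost surely on the event $\{s_k\to0,\ D_k\to0\}$.

* If $\sum s_k^2<\infty$, then $X_k$ converges to a single Pareto point.
* If $\sum s_k^2=\infty$, then the set of accumulation points of $X_k$ is the entire Pareto set, and $\mu_K$ converges weakly to $\Pi$.

(b) Let $u$ be bounded and continuous, and let $\varepsilon>0$. For every sufficiently small fixed step size and every $X_0$, almost surely
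$$\limsup_{K\to\infty}\left|\frac1K\sum_{k<K}u(X_k)-\int_0^1u(\gamma(t))\rho(t)\,dt\right|\le\varepsilon.\qquad□$$

As an application, consider the rule $s_k=(k+1)^{-\alpha}\ell(X_k)$, where $0<\alpha\le1$ and $\ell$ is continuous and lies between two positive constants. Theorem 2(a) applies to it.

If $\alpha<1/2$, the weights can be removed. Put $\bar u=\Pi(u\ell^{-2})/\Pi(\ell^{-2})$. Theorem 3(a), applied to $(u-\bar u)\ell^{-2}$, gives
$$\sum_{k<K}(k+1)^{-2\alpha}(u(X_k)-\bar u)=o(K^{1-2\alpha}).$$
Summation by parts turns this into $\sum_{k<K}(u(X_k)-\bar u)=o(K)$.

*Corollary 1:* Under this rule and for two regular objectives, almost surely the set of accumulation points is one Pareto point if $\alpha>1/2$, and it is the whole Pareto set if $\alpha\le1/2$. If $\alpha<1/2$, the unweighted empirical distribution converges almost surely to the law proportional to $\ell^{-2}\,d\Pi$. □

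### C. The Period of the Cycle

Fix $0<t_0<t_1<1$ and consider the regions
$$E_0=\{f_0\le f_0(\gamma(t_0))\}=\{F_0\le t_0\},\qquad E_1=\{f_1\le f_1(\gamma(t_1))\}=\{F_1\ge t_1\}.$$
They are disjoint, since a common point would dominate $\gamma(t)$ for $t_0<t<t_1$.

Let $I_k=1$ if $E_0$ has been visited by time $k$ and $E_1$ has not been visited since the last such visit. Otherwise let $I_k=0$. The number $N_K$ of indices $k<K$ with $I_k=1$ and $I_{k+1}=0$ counts the passages from $E_0$ to $E_1$. Up to an error of one, it is the number of round trips.

Take $\chi\in C_c^\infty(0,1)$ equal to $1$ on a neighborhood of $[t_0,t_1]$, and let $\psi'=\chi/w$. The sum
$$\Sigma_K=\sum_{k<K}I_k\,\big(\Psi(X_{k+1})-\Psi(X_k)\big)$$
will be evaluated in two ways.

First, (8) gives $\Delta\Psi\circ\gamma=\chi'/\rho$, which vanishes near $[t_0,t_1]$. So $\theta=1_{[0,t_0]}\chi'/\rho$ is continuous. Since $I_k=1$ in $E_0$ and $I_k=0$ in $E_1$, the difference $I_k\Delta\Psi(X_k)-\theta(F_0(X_k))$ is uniformly small when $D_k$ is small. Now (12), (13), (16) and Theorem 3 yield
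$$\frac{\Sigma_K}{\Gamma_K}\rightsquigarrow\frac{\sigma^2}4\int_0^1\theta\rho\,dt=\frac{\sigma^2}4.$$

Second, $\Sigma_K$ telescopes over each passage. Apart from one starting at time $0$, a passage begins with a step into $E_0$ and ends with a step into $E_1$. Given $\varepsilon>0$, uniform continuity provides a $\delta>0$ with the following property. If both steps have length at most $\delta$ and land within $\delta$ of $\mathcal X^*$, then the contribution of the passage is within $\varepsilon$ of
$$S=\psi(t_1)-\psi(t_0)=\int_{t_0}^{t_1}\frac{dt}{w(t)}.$$
Let $N_K^*$ be the number of remaining passages. Then $N_K^*/\Gamma_K\rightsquigarrow0$ by (13), and
$$|\Sigma_K-SN_K|\le\varepsilon N_K+C(1+N_K^*).$$
Comparing the two evaluations and letting $\varepsilon\to0$ proves:

*Theorem 4:* For two regular objectives and $0<t_0<t_1<1$, one has $N_K/\Gamma_K\rightsquigarrow\sigma^2/(4S)$. In particular, as the fixed step size $s$ tends to zero, the long–run number of generations per round trip is
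$$(1+o(1))\,\frac4{\sigma^2s^2}\int_{t_0}^{t_1}\frac{dt}{w(t)}.\qquad□$$

For problem (1) in the plane with mutations uniform on the unit circle, $\sigma^2=1/2$, and the leading term equals
$$\frac{2\pi\|z\|^2}{s^2}\left(\arcsin\sqrt{t_1}-\arcsin\sqrt{t_0}\right).$$
As $t_0\to0$ and $t_1\to1$, it tends to $(\pi\|z\|/s)^2$. In general this limit is finite exactly when $n_0<3$ and $n_1<3$. For problem (1) this happens only in the plane.

### D. Three Objectives

The argument for Theorem 2 used the fact that $-(\nu_0+\nu_1)$ never increases either objective. This has no counterpart for three objectives. The following construction makes the drift rotate around the origin of $\mathbb R^4$. A modified angular momentum $Q$ will eventually stay above a positive level, whereas $Q$ is almost zero at Pareto points.

*Construction.* Write $x=(u,y)\in\mathbb R^2\times\mathbb R^2$, and let $y^\perp$ denote $y$ rotated by a right angle. Let $e_0,e_1,e_2\in\mathbb R^2$ be unit vectors with sum zero, so that $\sum e_je_j^T=\frac32I$. Let $P_j$ be the orthogonal projection of $\mathbb R^4$ onto the complement of $\bar e_j=(e_j,0)$.

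Fix $\beta\in C_c^\infty(\mathbb R)$ with $\beta(r)=r$ on $[-1,1]$. Fix a smooth $\chi$ on $\mathbb R^4$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$. With $\Phi(y)=y^\perp/\sqrt{1+\|y\|^2}$, define

$$\begin{aligned}\varphi_j&=\Lambda\,\beta(e_j\cdot u)\,e_j\cdot y+\eta\,\big[\beta(e_j^\perp\cdot u)\,e_j^\perp-\beta(e_j\cdot u)\,e_j\big]\cdot\Phi(y),\\ V_j&=\tfrac12\|x\|^2-\chi(x/r_1)\,\varphi_j,\qquad\tilde f_j=\bar e_j\cdot x+\varepsilon V_j,\qquad B=-\sum_jP_j\nabla V_j.\end{aligned}$$

The parameters are chosen in this order: $\eta\le1$ small, $\Lambda\ge1$ large, $r_1\ge1$ large, and $\varepsilon$ small.

The first term of $\varphi_j$ is linear on each hyperplane orthogonal to $\bar e_j$. Hence, with absolute constants,
$$|\varphi_j|\le C\Lambda(1+\|x\|),\qquad\|P_j\nabla\varphi_j\|\le C\Lambda,\qquad\|P_j\nabla^2\varphi_jP_j\|\le C\eta.$$
After multiplication by $\chi(x/r_1)$, the last two bounds become $C\Lambda$ and $C(\eta+\Lambda/r_1)$. It follows that $P_j\nabla^2V_jP_j\succeq\frac12P_j$. It also follows that $x\cdot B<0$ for $\|x\|\ge r_0=C_1\Lambda$, where $C_1$ is an absolute constant. Take $r_1\ge3r_0$.

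For $\|x\|\le2r_0$, the $u$–component of $B$ is
$$-\tfrac32u+\eta\sum_j\beta'(e_j^\perp\cdot u)\,(e_j^\perp\cdot\Phi)\,e_j^\perp .$$
For small $\eta$, its inner product with $u$ is negative whenever $\|u\|\ge1/2$. On the set $\Omega=\{\|x\|\le2r_0,\ \|u\|\le1\}$ the field reduces to
$$B=\big(-\tfrac32u+\tfrac32\eta\,\Phi(y),\ v\big),\qquad v=\tfrac32\Lambda u-3y.$$

*The angular momentum.* Let a dot denote differentiation along $B$ in $\Omega$. Then
$$\dot y=v,\qquad\dot v=-\tfrac92v-\tfrac92y+a\,y^\perp,\qquad a=\frac{9\Lambda\eta}{4\sqrt{1+\|y\|^2}}.$$
Here $a_0\le a\le\frac94\Lambda$, where $a_0=\frac94\eta(1+4C_1^2)^{-1/2}$ does not depend on $\Lambda$. Put $\vartheta=a_0/18$ and
$$Q=v\cdot y^\perp+\vartheta\,v\cdot y+\|v\|^2/\Lambda,\qquad\mathcal E=a\|y\|^2+\vartheta\|v\|^2.$$
Direct calculation gives
$$\dot Q+\tfrac92Q=\mathcal E-\tfrac92\vartheta\|y\|^2+\Lambda^{-1}\big(2a\,v\cdot y^\perp-9\,v\cdot y-\tfrac92\|v\|^2\big).$$
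The second term on the right is at least $-\mathcal E/4$. The third is $O(\Lambda^{-1/2})\,\mathcal E$, because $\|v\|\|y\|\le\mathcal E/(2\sqrt{a\vartheta})$. So $\dot Q+\frac92Q\ge\mathcal E/2$ for large $\Lambda$.

If $\|y\|\le1$, then $a\ge\Lambda\eta$, and thus $|Q|=O(\Lambda^{-1/2})\,\mathcal E$. If $\|y\|\ge1$ and $Q\le\vartheta$, then $\frac92Q\le a_0/4\le\mathcal E/4$. For large $\Lambda$ one therefore has

$$\dot Q\ge\frac{\mathcal E}4\ge c\|x\|^2\ \text{ on }\Omega\cap\{Q\le\vartheta\},\qquad\Delta Q=9\Lambda+\frac{36}\Lambda-12\vartheta>0.\tag{19}$$

*The objectives.* Let $\mathcal B$ be the closed ball of radius $2r_1$. Outside $\mathcal B$, the function $\tilde f_j$ equals $\frac\varepsilon2\|x-z_j\|^2$ up to a constant, where $z_j=-\bar e_j/\varepsilon\notin\mathcal B$.

Since $\nabla^2V_j$ is bounded and $P_j\nabla^2V_jP_j\succeq\frac12P_j$, there is an $N$ with $\nabla^2V_j+N\bar e_j\bar e_j^T\succeq\frac14I$. On $\mathcal B$ one has $\nabla\tilde f_j=\bar e_j+O(\varepsilon)$. So for small $\varepsilon$ the matrix
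$$\nabla^2e^{\tilde f_j}=\varepsilon\, e^{\tilde f_j}\big(\nabla^2V_j+\varepsilon^{-1}\nabla\tilde f_j\nabla\tilde f_j^T\big)$$
is positive definite on $\mathcal B$.

Define $f_j$ by composing $\tilde f_j$ with a smooth convex function that equals $\exp$ on $\tilde f_j(\mathcal B)$ and is affine with positive slopes near $\pm\infty$. Then $f_0,f_1,f_2$ are regular, and they have the same normalized gradients as the $\tilde f_j$. As $\nabla V_j(0)=0$,

$$-\sum_j\nu_j=\varepsilon B+O(\varepsilon^2\|x\|^2)\quad\text{on }\mathcal B.\tag{20}$$

For small $\varepsilon$, the two sign conditions on $B$ and the lower bound $c\|x\|^2$ in (19) therefore carry over to $-\sum\nu_j$ within $\mathcal B$.

*The run.* Assume (10) and $\sum s_k^2=\infty$, so that also $\sum s_k=\infty$.

First take $Z=\|x\|-r_0$ and write $\hat x=x/\|x\|$. Then $\hat x\cdot\sum\nu_j\ge c$ on $\mathcal B\cap\{Z>0\}$. Outside $\mathcal B$, the field $\sum\nu_j$ is the gradient of the convex function $\mathcal S=\sum\|x-z_j\|$, whose only minimizer is $0$. There,
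$$\hat x\cdot\sum_j\nu_j\ge\frac{\mathcal S(x)-\mathcal S(0)}{\|x\|}\ge c.$$
So Lemma 1(a) gives $L_sZ\le-cs$ on $\{Z>0\}$ outside small balls around the $z_j$. Inside the ball around $z_j$, the objective $f_j$ contributes at most $\kappa s/3+O(s^2)$ to $L_sZ$. By (2), the other two contribute at most $-\kappa s/2+O(s^2)$, because $\hat x\cdot\sum_{i\ne j}\nu_i=\sqrt3$ at $z_j$. Lemma 2 now shows that eventually $\|X_k\|\le2r_0$.

A second application of Lemma 2, with $Z=\|u\|-1/2$ and $E=\{\|x\|\le2r_0\}$, shows that eventually $X_k\in\Omega$.

It remains to show that the noise drives the run away from the equilibrium at the origin, a phenomenon known from stochastic approximation [15]. One may take $p\ge4$ in (10). Choose a smooth $\zeta$ with $\zeta'<0$, $\zeta(\vartheta)=0$, and $\zeta(r)=(1-r)^{1/p}$ near $r=0$. Let $Z$ be smooth, equal to $\zeta(Q)$ near $\Omega$, and constant outside $\mathcal B$. Put $Y=Z^+$.

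In a small ball around the origin $Y^p=1-Q$, so Lemma 1(b), (19) and (20) give $L_sY^p\le-cs^2$ for small $s$. On the rest of $\Omega\cap\{Z>0\}$, Lemma 1(a) gives $L_sZ\le-cs$. With (11) it follows that
$$L_sY^p\le-cs^2Y^{p-1}+Cs^p\quad\text{on }\Omega$$
for small $s$. Theorem 1 and $\sum s_k^2=\infty$ imply $Y(X_k)\to0$. Hence all accumulation points of the run lie in the compact set $\Omega\cap\{Q\ge\vartheta\}$.

This set contains no Pareto point. Indeed, at a Pareto point in $\Omega$, some convex combination $\sum\pi_j(\bar e_j+\varepsilon\nabla V_j)$ vanishes. Its $u$–component forces $\pi_j=1/3+O(\varepsilon)$. Its $y$–component then forces $v=-\sum\nabla_yV_j=O(\varepsilon)$. Thus $Q=O(\varepsilon)<\vartheta$ for small $\varepsilon$. As the Pareto set of regular objectives is compact, this proves:

*Theorem 5:* There are three regular objectives on $\mathbb R^4$ and a $\delta>0$ with the following property. For every $X_0$, every mutation distribution as in Section I, and every step size rule, $\liminf D_k\ge\delta$ almost surely on the event that (10) holds and $\sum s_k^2=\infty$. □

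## IV. Conclusions

For two regular objectives, the cycling reported in [4] samples the whole Pareto set in the small step limit, with density (7). This density depends neither on the radial distribution of the mutations nor, after weighting by $s_k^2$, on the step size rule. A rule with vanishing steps can bring the individual to rest, or change the time it spends at each compromise. It cannot make the set of accumulation points a proper nondegenerate arc of the Pareto set.

The law also shows the limits of the method. For problem (1) the position $T$ on the curve has variance $1/(4(n+2))$, so extreme compromises are rarely seen in high dimensions. With three objectives, the schedules that sweep out a bi–objective Pareto set may fail to approach the Pareto set at all.

No rate of convergence to $\Pi$ has been proved here. Step sizes that depend on the current index $J_k$ are not covered, since they can destroy the cancellation in (5). It also remains open what happens for nonconvex objectives, where the slow motion might carry the individual from one locally efficient arc to another.
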